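\documentclass[runningheads]{llncs}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{mathtools}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Optimal Test-Time Augmentation Without Distributional Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Test-Time Augmentation Without Distributional Invariance}
\institute{}
\maketitle

\begin{abstract}
Test-Time Augmentation (TTA) is at least as accurate as its augmented views are on average, but it can be far worse than the model without augmentation.
Guarantees against that model assume that the test distribution is invariant.
We remove this assumption by choosing the views with the help of $N$ unlabeled test inputs.
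If invariance is broken by an unknown and arbitrarily strong tilt in $d$ integer features of diameter $D$, our TTA never increases the expected error, for any model and any convex loss.
With $m$ views it attains the $1/m$ law for the squared error, up to a remainder $O(d\log(2D)/N)$.
Both terms are optimal among label-free rules that never increase the error, and the weighted version is the best such rule for each model and each distribution.
We also bound the error outside the tilted class, and obtain consistency for every label-preserving distribution under a finite group.
\end{abstract}

\section{Introduction}
Many prediction tasks have transformations that change the input and leave the label unchanged.
Examples are flipping an image, rotating a molecule and renumbering the nodes of a graph.
A trained model seldom respects them exactly.
Test-Time Augmentation (TTA) exploits this by averaging the outputs of the model over $m$ transformed views of each test input~\cite{shanmugam,lyzhov}.

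Kimura~\cite{kimura} analyzed TTA as an ensemble method.
His main theorem bounds the expected squared error of TTA by the average error of the views.
When the errors of the views are centered and uncorrelated, he gains a factor $1/m$.
A user, however, has to choose between TTA and the original model, and the views can be much less accurate than that model.

The two comparisons agree when the test distribution is invariant under the transformations.
In that case averaging is known to help~\cite{chen,lyle,elesedy}, and Tahmasebi and Weber~\cite{tw1,tw2} have determined how the required number of views scales with the size of the group.
Yet standard datasets are far from invariant, and without invariance TTA can be very harmful, in theory and in experiments~\cite{lawrence,medeiros}.

In this paper, we obtain the comparison with the original model, and the factor $1/m$, for unknown non-invariant distributions.
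We augment a batch of $N$ test inputs jointly, conditionally on preserving the batch total of a feature map $\phi$ with values in $\mathbb{Z}^d$.
For instance, if $\phi$ records the output of a pose classifier, we preserve the histogram of poses.
We call this \emph{balanced TTA}.
It uses no labels and fits no parameter.
We assume throughout that the transformations preserve labels.
The first three results below concern distributions that are invariant up to an arbitrary exponential tilt in $\phi$.
\begin{itemize}
\item Balanced TTA is at least as accurate as the original model, for every convex loss and all $m$ and $N$ (Theorem~\ref{thm:safe}).
\item For a model $f$ with values in $[0,1]$, its expected squared error satisfies
\[
\cR(\tilde y_m)-\cR_\infty\le\frac{\cR(f)-\cR_\infty}{m}+\frac{d\log(13D)}{N}.
\]
Here $\cR_\infty$ is the error of an oracle that averages infinitely many views drawn from their true distribution, and $D$ bounds the diameter of $\phi$ on each orbit.
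Nothing is assumed about correlations or about the size of the tilt (Theorem~\ref{thm:main}).
\item The weighted version dominates every label-free rule that never increases the error, linear or not (Theorem~\ref{thm:opt}).
For such rules the factor $1/m$ is exact, and the remainder has the optimal order in $d$, $D$ and $N$ (Theorem~\ref{thm:lower}).
\item For a distribution at relative entropy $\delta$ from the tilted class, the possible harm is $O(\delta+d\log(2D)/N)$ (Theorem~\ref{thm:mis}).
For a finite group and a refining sequence of features, the $1/m$ bound holds in the limit for every input distribution (Corollary~\ref{cor:cons}).
\end{itemize}

\section{Preliminaries}
We begin with the setting and the known guarantees.

\subsection{Problem formulation}
Let $\cX$ and $\cZ$ be standard Borel spaces.
The available augmentations are described by a measurable surjection $\zeta:\cX\to\cZ$, whose fibers we call \emph{orbits}, and a Markov kernel $(q_z)_{z\in\cZ}$ with $q_z(\zeta^{-1}(z))=1$.
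In the main example a compact group acts on $\cX$, the fibers are its orbits, and $q_{\zeta(x)}$ is the law of $gx$ for a uniformly random group element $g$.

A test example $(X,Y)\in\cX\times\mathbb{R}^k$ has an unknown law $P$.
Put $Z=\zeta(X)$, and let $\pi_z$ be the law of $X$ given $Z=z$.
We always assume that $P$ is \emph{label-preserving}, meaning that $X$ and $Y$ are independent given $Z$.
We call $P$ \emph{invariant} if moreover $\pi_Z=q_Z$ almost surely.

A model is a bounded measurable map $f:\cX\to\mathbb{R}^k$.
A convex loss is a measurable map $\ell:\mathbb{R}^k\times\mathbb{R}^k\to[0,\infty]$ that is convex and lower semicontinuous in its second argument.
This covers cross-entropy, both on probabilities and on logits.
The expected error of a prediction $\hat y$ is $\cR^\ell(\hat y)=\E[\ell(Y,\hat y)]$, and $\cR^\ell(f)$ stands for $\cR^\ell(f(X))$.
For the squared Euclidean loss we drop the superscript and assume $\E\|Y\|^2<\infty$.

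Write $\mu f=\int f\,d\mu$, and define
\begin{equation}
\bar f(z)=\pi_zf,\qquad \cR_\infty=\E\|Y-\bar f(Z)\|^2,\qquad V=\E\|f(X)-\bar f(Z)\|^2 .
\end{equation}
Label preservation gives $\cR(f)=\cR_\infty+V$.
The quantity $V$ is the ambiguity~\cite{krogh} of the model along the orbits.

Logarithms are natural unless a base is shown.
We write $H$ for Shannon entropy, $\KL$ for relative entropy, and $h^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$.
We use the standard inequalities $h^2\le\KL$ and $\mathrm{TV}^2\le\KL/2$.

\subsection{TTA: known guarantees}
Standard TTA takes $\tilde x_1=X$, draws $\tilde x_2,\dots,\tilde x_m$ independently from $q_Z$, and outputs $\tilde y^{\rm std}_m=\frac1m\sum_if(\tilde x_i)$.
For any choice of views, Jensen's inequality gives the bound of \cite[Theorem~1]{kimura}:
\begin{equation}\label{eq:kimura}
\cR\Big(\frac1m\sum_{i=1}^mf(\tilde x_i)\Big)\le\bar\cR\coloneqq\frac1m\sum_{i=1}^m\cR(f(\tilde x_i)).
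\end{equation}
By \cite[Theorem~2]{kimura}, the left side equals $\bar\cR/m$ if the errors $f(\tilde x_i)-Y$ are centered and uncorrelated.
If $P$ is invariant, then $\bar\cR=\cR(f)$, and the orthogonal decomposition used in \cite{chen,elesedy} gives
\begin{equation}\label{eq:invariant}
\cR(\tilde y^{\rm std}_m)=\cR_\infty+V/m .
\end{equation}
Both statements fail without invariance.

\begin{example}\label{ex:harm}
Let $\cX=\{0,1\}$ be one orbit with uniform $q$.
Let $f(x)=x$, $Y=0$ and $P(X=1)=p\in(0,1)$.
Then $\cR(f)=p$ can be arbitrarily small, while $\cR(\tilde y^{\rm std}_m)\ge(\frac{m-1}{2m})^2\ge\frac1{16}$ for all $m\ge2$.
\end{example}

\section{Theoretical results for balanced Test-Time Augmentation}
We now define balanced TTA, bound its error, and show that the bounds are optimal.

\subsection{Formalization of balanced TTA}
Let $(X_1,Y_1),\dots,(X_N,Y_N)$ be independent with law $P$.
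Only the inputs are observed.
By symmetry we consider the prediction of $Y=Y_1$, and we write $Z_j=\zeta(X_j)$.

\begin{definition}[Safe rule]\label{def:safe}
A rule $\hat y$ is a measurable, possibly randomized, function of $X_1,\dots,X_N$ with values in $\mathbb{R}^k$.
It may depend on $f$ in any way.
It is \emph{safe} for $f$ on a class $\cP$ if $\cR(\hat y)\le\cR(f)$ for every $P\in\cP$ under which $Y$ is bounded.
\end{definition}

Exact safety requires some restriction on the distribution.

\begin{proposition}\label{prop:nofree}
If $\hat y$ is safe for $f$ on the class of all label-preserving distributions, then $\hat y=f(x_1)$ almost surely on every batch $(x_1,\dots,x_N)$ whose points lie in distinct orbits.
\end{proposition}
\begin{proof}
Let $X$ be uniform on $\{x_1,\dots,x_N\}$ and let $Y=f(X)$.
This law is label-preserving and has $\cR(f)=0$.
The given batch has positive probability under it.
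\qed
\end{proof}

We restrict only the way in which the input is placed within its orbit.

\begin{definition}[Tilted class]
Let $\phi:\cX\to\mathbb{Z}^d$ be measurable.
Let $D\ge1$ satisfy $\|\phi(x)-\phi(x')\|\le D$ whenever $\zeta(x)=\zeta(x')$.
For $\theta\in\mathbb{R}^d$ put
\begin{equation}
q_{\theta,z}(dx)=\frac{e^{\theta\cdot\phi(x)}\,q_z(dx)}{\int e^{\theta\cdot\phi}\,dq_z}.
\end{equation}
The class $\cP_\phi$ consists of all label-preserving $P$ such that $\pi_Z=q_{\theta,Z}$ almost surely for some $\theta\in\mathbb{R}^d$.
\end{definition}

The law of $(Z,Y)$ is arbitrary, and $\theta$ is unknown and unbounded.
The invariant distributions are the case $\theta=0$.
If $\phi$ is the one-hot encoding of a partition of $\cX$ into $d$ poses, then we can take $D=\sqrt2$, and each pose has its own unknown positive weight.

\begin{definition}[Balanced TTA]
Let $T=\sum_{j=1}^N\phi(X_j)$.
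Given the batch, let $\kappa$ be the law of $X'_1$ when $(X'_1,\dots,X'_N)$ is drawn from $q_{Z_1}\otimes\dots\otimes q_{Z_N}$ conditioned on $\sum_j\phi(X'_j)=T$.
If this event has probability zero, let $\kappa$ be the point mass at $X_1$.
Take $\tilde x_1=X_1$, draw $\tilde x_2,\dots,\tilde x_m$ independently from $\kappa$, and set
\begin{equation}
\tilde y_m=\frac1m\sum_{i=1}^mf(\tilde x_i),\qquad \tilde y_\infty=\kappa f .
\end{equation}
\end{definition}

Thus $\tilde y_m$ is an equal-weight TTA with $m$ evaluations of the model, and its views do not depend on the model.
For constant $\phi$ it is standard TTA.
In Example~\ref{ex:harm} with $\phi(x)=x$, the law $\kappa$ is Bernoulli$(T/N)$, and the error is $p^2+p(1-p)(\frac1m+\frac{m-1}{mN})\le p$.

\subsection{Upper bounds for balanced TTA}
Our first result replaces the average error in \eqref{eq:kimura} by the error of the original model.
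The proof is the Rao--Blackwell argument~\cite{blackwell}, applied to the whole batch.

\begin{theorem}\label{thm:safe}
For every $P\in\cP_\phi$, every model $f$, every convex loss $\ell$ and all $m,N\ge1$,
\begin{equation}
\cR^\ell(\tilde y_\infty)\le\cR^\ell(\tilde y_{m+1})\le\cR^\ell(\tilde y_m)\le\frac1m\sum_{i=1}^m\cR^\ell(f(\tilde x_i))=\cR^\ell(f).
\end{equation}
\end{theorem}
\begin{proof}
Given $Z_1,\dots,Z_N$ and $Y$, the batch has law $\bigotimes_jq_{\theta,Z_j}$.
Its density with respect to $\bigotimes_jq_{Z_j}$ is proportional to $e^{\theta\cdot T}$.
Hence, given $\mathcal S=(Z_1,\dots,Z_N,T,Y)$, the law of $X_1$ is $\kappa$, whatever $\theta$ is.
Consequently,
\begin{equation}\label{eq:iid}
\text{given $\mathcal S$, the views $\tilde x_1,\tilde x_2,\dots$ are independent with law $\kappa$.}
\end{equation}
In particular each pair $(\tilde x_i,Y)$ has law $P$, which gives the equality.
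The three inequalities are instances of Jensen's inequality.
For the first, use $\E[\tilde y_{m+1}\mid\mathcal S]=\kappa f$.
For the second, write $\tilde y_{m+1}$ as the mean of its $m+1$ leave-one-out averages, each of which has the same joint law with $Y$ as $\tilde y_m$ (as in \cite{mattei}).
The third is immediate.
\qed
\end{proof}

Theorem~\ref{thm:safe} alone does not show any gain, since the total $T$ might determine $X_1$.
We have to prove that it reveals little about $X_1$.
The summands of $T$ have different laws on different orbits, and these laws can be nearly degenerate or supported on different sublattices.
The next two lemmas are uniform over all of these cases.
The first uses the Fourier method of Hal\'asz~\cite{halasz,ferber}, with H\"older exponents taken from a Cauchy--Binet expansion, as in work on Brascamp--Lieb inequalities~\cite{barthe}.

\begin{lemma}\label{lem:anti}
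Let $W_1,\dots,W_n$ be independent random vectors in $\mathbb{Z}^d$, each supported on a set of diameter at most $D$.
Let $\Sigma=\sum_j\Cov(W_j)$.
Then for every $t$,
\begin{equation}
\Pr\Big[\sum_jW_j=t\Big]\le\det\Big(I+\frac{\Sigma}{2D^2}\Big)^{-1/2}.
\end{equation}
\end{lemma}
\begin{proof}
Let $W'_j$ be an independent copy of $W_j$, and put $\nu_v=\sum_j\Pr[W_j-W'_j=v]$.
The set $\Lambda=\{v\ne0:\nu_v>0\}$ is finite, its elements have norm at most $D$, and $\sum_{v\in\Lambda}\nu_vvv^\top=2\Sigma$.
By the Cauchy--Binet formula,
\[
\Omega\coloneqq\det\Big(I+\frac{\Sigma}{2D^2}\Big)=\sum_{J\subset\Lambda}\gamma(J),\qquad
\gamma(J)=\det\big[(v\cdot v')_{v,v'\in J}\big]\prod_{v\in J}\frac{\nu_v}{4D^2},
\]
where $\gamma(\emptyset)=1$.
Let $J$ be a random subset with law $\gamma/\Omega$.
It is almost surely linearly independent, and $\tau_v=\Pr[v\in J]$ is positive for each $v\in\Lambda$.

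Hadamard's inequality gives $\gamma(J)\le\prod_{v\in J}(\nu_v/4)$.
Subadditivity of entropy and $-(1-\tau)\log(1-\tau)\le\tau$ give $H(J)\le\sum_v\tau_v\log(e/\tau_v)$.
Since $e<4$,
\begin{equation}\label{eq:det}
\log\Omega=H(J)+\E\log\gamma(J)\le\sum_{v\in\Lambda}\tau_v\log\frac{\nu_v}{\tau_v}.
\end{equation}

Next, $|\E e^{2\pi i\omega\cdot W_j}|^2=1-2\E\sin^2(\pi\omega\cdot(W_j-W'_j))$.
We apply Fourier inversion with $1-s\le e^{-s}$, and then H\"older's inequality with the weights $\gamma(J)/\Omega$:
\begin{align*}
\log\Pr\Big[\sum_jW_j=t\Big]
&\le\log\int_{[0,1]^d}\exp\Big(-\sum_{v\in\Lambda}\nu_v\sin^2(\pi\omega\cdot v)\Big)d\omega\\
&\le\E_J\log\int_{[0,1]^d}\exp\Big(-\sum_{v\in J}\frac{\nu_v}{\tau_v}\sin^2(\pi\omega\cdot v)\Big)d\omega .
\end{align*}
Let $\omega$ be uniform and let $J$ be a linearly independent set of integer vectors.
Then $(\omega\cdot v\bmod1)_{v\in J}$ is uniform on the torus, because all of its nontrivial Fourier coefficients vanish.
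So the last integral factorizes.
For $a>0$,
\[
\int_{-1/2}^{1/2}e^{-a\sin^2(\pi s)}ds\le\int_{\mathbb{R}}e^{-4as^2}ds\le a^{-1/2}.
\]
The logarithm of the probability is therefore at most $-\frac12\sum_v\tau_v\log(\nu_v/\tau_v)$, and \eqref{eq:det} finishes the proof.
\qed
\end{proof}

The second lemma builds on Csisz\'ar's entropy argument for conditional limit theorems~\cite{csiszar}.
Used directly, that argument loses a factor $\log N$.
We avoid the loss by applying it to a random half of the batch and using the other half for smoothing.

\begin{lemma}\label{lem:info}
Let $Q_1,\dots,Q_N$ be probability measures on $\cX$, each carried by one orbit.
Let $\kappa_j^t$ be the law of $X_j$ under $Q=\bigotimes_jQ_j$ given that $T=\sum_i\phi(X_i)$ equals $t$.
Suppose that the $X_j$ are instead drawn independently from laws $P_j$ with $K=\sum_j\KL(P_j\|Q_j)<\infty$.
Then
\begin{equation}
\sum_{j=1}^N\E\,\KL(\kappa^T_j\|Q_j)\le2d\log(13D)+\tfrac52K .
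\end{equation}
\end{lemma}
\begin{proof}
Let $P_T$ and $Q_T$ be the two laws of $T$.
Both have finite support, and $P_T\ll Q_T$.
For $S\subset[N]=\{1,\dots,N\}$ put
\[
A_j=\frac{\Cov_{Q_j}(\phi)}{2D^2},\qquad A_S=\sum_{j\in S}A_j,\qquad F(S)=\log\det(I+A_S).
\]
The trace of a covariance is half the mean squared distance between two independent copies, so $\tr A_j\le1/4$.
We will use the concavity bound $\log\det(C+C')\le\log\det C+\tr(C^{-1}C')$ for $C\succ0$ and $C'\succeq0$.

\emph{Step 1: conditioning.}
Fix $S$, and fix $t$ with $Q_T(t)>0$.
Under $Q(\cdot\mid T=t)$, the density of $(X_j)_{j\notin S}$ with respect to $\bigotimes_{j\notin S}Q_j$ is
\[
\frac{1}{Q_T(t)}\,Q\Big(\sum_{j\in S}\phi(X_j)=t-\sum_{j\notin S}\phi(x_j)\Big)\le\frac{e^{-F(S)/2}}{Q_T(t)},
\]
by Lemma~\ref{lem:anti}.
Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals.
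Hence
\begin{equation}\label{eq:step1}
\sum_{j\notin S}\KL(\kappa_j^t\|Q_j)\le-\log Q_T(t)-\tfrac12F(S).
\end{equation}

\emph{Step 2: the entropy of the total.}
Let $r_j=dP_j/dQ_j$ and $\phi_j=\phi-Q_j\phi$, so that $\|\phi_j\|\le D$ on the orbit carrying $Q_j$.
From $r_j\le2+2(\sqrt{r_j}-1)^2$ we get
\[
\Cov_{P_j}(\phi)\preceq\int\phi_j\phi_j^\top r_j\,dQ_j\preceq4D^2(A_j+E_j),
\]
where $E_j=(2D^2)^{-1}\int\phi_j\phi_j^\top(\sqrt{r_j}-1)^2dQ_j$.
These matrices satisfy $\sum_j\tr E_j\le\frac12\sum_jh^2(P_j,Q_j)\le K/2$.

Add to $T$ an independent uniform vector on $[0,1)^d$.
The sum has differential entropy $H(P_T)$ and covariance $\frac1{12}I+\sum_j\Cov_{P_j}(\phi)$.
Gaussians maximize entropy for a given covariance, and $\frac1{12}\le4D^2$, so
\begin{align*}
H(P_T)&\le\tfrac12\log\det\Big(8\pi eD^2\Big(I+A_{[N]}+\sum_jE_j\Big)\Big)\\
&\le\tfrac d2\log(8\pi eD^2)+\tfrac12F([N])+\tfrac14K .
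\end{align*}
Also $\E[-\log Q_T(T)]=H(P_T)+\KL(P_T\|Q_T)$, and the last term is at most $K$ by data processing.
Thus
\begin{equation}\label{eq:step2}
\E[-\log Q_T(T)]\le\tfrac d2\log(8\pi eD^2)+\tfrac12F([N])+\tfrac54K .
\end{equation}

\emph{Step 3: a random half.}
For $j\in S$, the bound $A_j\preceq I/4$ gives $I+A_S\preceq\frac54(I+A_{S\setminus j})$.
Therefore
\begin{align*}
\sum_{j\in S}\big(F(S)-F(S\setminus j)\big)&\le\sum_{j\in S}\tr\big((I+A_{S\setminus j})^{-1}A_j\big)\\
&\le\tfrac54\tr\big((I+A_S)^{-1}A_S\big)\le\tfrac54d .
\end{align*}
Let $S_p$ contain each index independently with probability $p$.
Then
\begin{align*}
\frac{d}{dp}\E F(S_p)&=\sum_{j=1}^N\E\big[F(S_p\cup j)-F(S_p\setminus j)\big]\\
&=\frac1p\,\E\sum_{j\in S_p}\big(F(S_p)-F(S_p\setminus j)\big)\le\frac{5d}{4p}.
\end{align*}
Integrating over $[\frac12,1]$ yields $F([N])-\E F(S_{1/2})\le\frac54d\log2$.

Finally, average \eqref{eq:step1} over $t\sim P_T$ and an independent $S=S_{1/2}$.
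With \eqref{eq:step2} this gives
\[
\frac12\sum_{j=1}^N\E\,\KL(\kappa^T_j\|Q_j)\le\frac d2\log\big(2^{5/4}\cdot8\pi eD^2\big)+\frac54K .
\]
The claim follows from $2^{5/4}\cdot8\pi e<13^2$.
\qed
\end{proof}

For any label-preserving $P$, put $\delta_\theta=\E\,\KL(\pi_Z\|q_{\theta,Z})$.
When $\delta_\theta<\infty$, condition on $Z_1,\dots,Z_N$ and apply Lemma~\ref{lem:info} with $P_j=\pi_{Z_j}$ and $Q_j=q_{\theta,Z_j}$.
The tilt cancels on conditioning on $T$, so $\kappa_1^T=\kappa$.
After averaging over the orbits, the $N$ terms are equal by exchangeability.
Hence, for every $\theta$,
\begin{equation}\label{eq:kappa}
\E\,\KL(\kappa\|q_{\theta,Z_1})\le\frac{2d\log(13D)}{N}+\frac52\delta_\theta .
\end{equation}
We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $P\in\cP_\phi$, and let the range of $f$ have diameter at most $B$.
Put $\Delta=\E\|\kappa f-\bar f(Z_1)\|^2$.
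For all $N\ge1$ and $1\le m\le\infty$,
\begin{equation}\label{eq:main}
\cR(\tilde y_m)=\cR_\infty+\frac{\cR(f)-\cR_\infty}{m}+\Big(1-\frac1m\Big)\Delta,
\end{equation}
and
\begin{equation}\label{eq:delta}
\Delta\le\min\Big\{V,\ \frac{B^2d\log(13D)}{N}\Big\}.
\end{equation}
In particular, $\cR(\tilde y_m)<\cR(f)$ as soon as $m\ge2$ and $NV>B^2d\log(13D)$.
\end{theorem}
\begin{proof}
Write
\[
\tilde y_m-Y=(\bar f(Z_1)-Y)+(\kappa f-\bar f(Z_1))+(\tilde y_m-\kappa f).
\]
By \eqref{eq:iid}, the third term has mean zero given $\mathcal S$, while the first two are functions of $\mathcal S$.
The second term has mean zero given $(Z_1,Y)$, because $\E[\kappa f\mid Z_1,Y]=\E[f(X_1)\mid Z_1,Y]=\bar f(Z_1)$.
So the three terms are orthogonal.
The case $m=1$ shows that $\E\|f(X_1)-\kappa f\|^2=V-\Delta$, and in particular $\Delta\le V$.
For general $m$, the third term has second moment $(V-\Delta)/m$ by \eqref{eq:iid}.
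This proves \eqref{eq:main}.

For the other bound on $\Delta$, Pinsker's inequality gives
\[
\|\kappa f-\pi_{Z_1}f\|^2\le B^2\,\mathrm{TV}(\kappa,\pi_{Z_1})^2\le\tfrac12B^2\,\KL(\kappa\|\pi_{Z_1}).
\]
Apply \eqref{eq:kappa} with the true $\theta$, for which $\delta_\theta=0$.
\qed
\end{proof}

Theorem~\ref{thm:main} contains the earlier formulas.
For constant $\phi$ we have $\Delta=0$, and \eqref{eq:main} becomes \eqref{eq:invariant}.
In general, \eqref{eq:iid} shows that the errors of two distinct views have expected inner product $\cR_\infty+\Delta$.
The hypothesis of \cite[Theorem~2]{kimura} forces this to vanish, and then \eqref{eq:main} reduces to $\cR(\tilde y_m)=\cR(f)/m$.

\subsection{Optimal weighted averaging}
On a finite orbit, $\tilde y_\infty=\sum_x\kappa(\{x\})f(x)$ is a weighted TTA with nonnegative weights.
The optimal weights of \cite[Theorem~3]{kimura} are computed from the inverse of the correlation matrix of the errors, which depends on the model and on the unknown labels.
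The weights $\kappa$ depend on neither.
Even so, no safe rule improves on them for any distribution in the class.
The proof follows the completeness method of Halmos~\cite{halmos} and Lehmann and Scheff\'e~\cite{lehmann}.

\begin{theorem}[Uniform optimality]\label{thm:opt}
Let $\hat y$ be safe for $f$ on $\cP_\phi$.
Then $\cR^\ell(\hat y)\ge\cR^\ell(\tilde y_\infty)$ for every $P\in\cP_\phi$ and every convex loss $\ell$.
\end{theorem}
\begin{proof}
Fix $\theta$ and a law $\mu$ of $Z$.
Together they determine the law of the batch.
Safety for $Y=0$ gives $\E\|\hat y\|^2<\infty$.
Safety for $Y=c\,u(Z_1)$, with $u$ bounded and measurable and $c\in\mathbb{R}$, gives
\[
\E\|\hat y\|^2-\E\|f(X_1)\|^2\le2c\,\E\big[u(Z_1)\cdot(\hat y-f(X_1))\big].
\]
Since $c$ and $u$ are arbitrary,
\begin{equation}\label{eq:unbiased}
\E[\hat y-f(X_1)\mid Z_1]=0\qquad\text{for all $\theta$ and $\mu$.}
\end{equation}

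Let $M$ denote the multiset $\{Z_2,\dots,Z_N\}$.
For given values $z_1$ and $M$, let $c_{z_1,M}(t)$ be the probability of $T=t$ under $\bigotimes_jq_{z_j}$, where $z_2,\dots,z_N$ is any ordering of $M$.
When this is positive, let $a(z_1,M,t)$ be the mean of $\hat y-f(X_1)$ under $\bigotimes_jq_{z_j}$ given $T=t$, averaged over the orderings.
The mean exists, by the integrability above for $\theta=0$ and $\mu$ uniform on $\{z_1,\dots,z_N\}$.
Under any $P\in\cP_\phi$, given $(Z_1,M,T,Y)$, the ordering is uniform and the tilt cancels.
Therefore
\begin{equation}\label{eq:version}
\E[\hat y\mid Z_1,M,T,Y]=\kappa f+a(Z_1,M,T),
\end{equation}
where we used \eqref{eq:iid} and the fact that $\kappa$ is a function of $(Z_1,M,T)$.

We show that $a$ vanishes identically.
Fix a finite set $\cZ_0\subset\cZ$ and a point $z_1\in\cZ_0$.
For every $\mu$ with support $\cZ_0$, equation \eqref{eq:unbiased} reads
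\[
\sum_Mn(M)\Big(\prod_{z\in M}\mu(z)\Big)\frac{\sum_ta(z_1,M,t)\,c_{z_1,M}(t)\,e^{\theta\cdot t}}{\sum_tc_{z_1,M}(t)\,e^{\theta\cdot t}}=0 .
\]
Here $M$ ranges over the multisets of size $N-1$ in $\cZ_0$, and $n(M)$ counts the orderings of $M$.
The left side is a homogeneous polynomial in $\mu$ that vanishes on the open simplex.
So each of its coefficients vanishes, for every $\theta$.
The sums over $t$ are finite, and the functions $\theta\mapsto e^{\theta\cdot t}$ are linearly independent.
Hence $a(z_1,M,t)=0$.
As $\cZ_0$ was arbitrary, $a\equiv0$.
The theorem now follows from \eqref{eq:version} and the conditional Jensen inequality.
\qed
\end{proof}

\subsection{Necessity of the two error terms}
We next show that neither term of Theorem~\ref{thm:main} can be improved.
Part (a) is a form of the classical optimality of the sample mean in a finite population~\cite{bickel}.

\begin{theorem}\label{thm:lower}
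Let $d,m,N\ge1$ and $D\ge1$, and let $L>m$ be even.
There are an action of the cyclic group $\mathbb{Z}_L$ on a finite set $\cX$, a feature map $\phi$ with parameters $(d,D)$, and a model $f_0:\cX\to\{0,1\}$ with the following properties.
All distributions exhibited have labels in $[0,1]$.
\begin{enumerate}
\item[(a)] Suppose that a rule accesses the model through at most $m$ adaptive evaluations and is safe on $\cP_\phi$ for every $f:\cX\to\{0,1\}$.
Then for some such $f$ and some invariant $P$, we have $V=\frac14$ and
\[
\cR(\hat y)-\cR_\infty\ge\frac{L-m}{L-1}\cdot\frac Vm .
\]
\item[(b)] There is an invariant $P$ under which every rule that is safe for $f_0$ on $\cP_\phi$ has
\[
\cR(\hat y)-\cR_\infty\ge\frac1{64}\min\Big\{1,\frac{d\log_2(2D)}N\Big\}.
\]
\item[(c)] For the model $f_0$, every rule, safe or not, has $\cR(\hat y)-\cR_\infty\ge\frac1{100}\min\{1,d/N\}$ under some $P\in\cP_\phi$.
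\end{enumerate}
\end{theorem}
\begin{proof}
The set $\cX$ consists of a copy of $\mathbb{Z}_L$ on which the group acts by translation, a fixed point $*$, and the pairs
\[
O_{i,a}=\{(i,a,0),(i,a,1)\},\qquad1\le i\le d,\quad0\le a\le\lfloor\log_2D\rfloor .
\]
Odd group elements swap the two points of each pair, and even ones fix them.
Put $\phi(i,a,b)=b\,2^ae_i$ and $f_0(i,a,b)=b$, where $e_i$ is the $i$-th unit vector.
Let $\phi$ and $f_0$ vanish elsewhere.
We always take $Y=\bar f(Z_1)$, so that $\cR_\infty=0$.

(a) Let $X$ be uniform on $\mathbb{Z}_L$, and let $f$ be the indicator of a uniformly random $s$-element subset of $\mathbb{Z}_L$.
We may assume that the rule evaluates $f$ at exactly $m$ distinct points of $\mathbb{Z}_L$.
The answers are then a sample without replacement, independent of the batch and of the internal randomness of the rule.
Given the number $U$ of ones among them, their order is uniform.
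So $g(U)=\E[\hat y\mid U]-U/m$ is a function that does not depend on $s$.

By \eqref{eq:unbiased}, $\E g(U)=0$ for every $s$.
For $s\le m$ we have $U\le s$ and $\Pr[U=s]>0$.
Induction on $s=0,\dots,m$ therefore gives $g\equiv0$.
For $s=L/2$, Jensen's inequality and the hypergeometric variance give
\[
\E(\hat y-\tfrac12)^2\ge\mathrm{Var}(U/m)=\frac{L-m}{4m(L-1)}.
\]
Some fixed $f$ attains at least this average.

(b) The number of pairs is $r=d(1+\lfloor\log_2D\rfloor)\ge\frac d2\log_2(2D)$.
Give each pair mass $p=\min\{1/r,1/(4N)\}$, put the remaining mass on $*$, and take $\theta=0$.
Condition on $X_1\in O_{i,a}$, and let
\[
W=\sum_{j=2}^N\sum_{a'=0}^a2^{a'}\,\mathbf 1\{X_j\in O_{i,a'}\}.
\]
This depends only on the orbits, and $\E W\le Np\,2^{a+1}\le2^{a-1}$.
Hence $W<2^a$ with probability at least $\frac12$.

On this event, consider any batch with the same orbits and with first point $(i,a,b)$.
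The $i$-th coordinate of its total is congruent to $2^ab+w$ modulo $2^{a+1}$, for some $0\le w\le W<2^a$.
So the total determines $b$.
Thus $\kappa$ is the point mass at $X_1$, and $(\kappa f_0-\bar f_0(Z_1))^2=\frac14$.
It follows that $\Delta\ge rp/8$, which is at least the stated bound.
By Theorems~\ref{thm:opt} and~\ref{thm:main}, every safe rule has $\cR(\hat y)-\cR_\infty\ge\Delta$.

(c) Give each pair $O_{i,0}$ mass $p=\min\{1/d,1/(2N)\}$, and put the remaining mass on $*$.
Draw the $\theta_i$ independently and uniformly from $\{\pm\log3\}$.
Given $X_1\in O_{i,0}$, with probability at least $\frac12$ no other input lies in this pair.
In that case the posterior of $Y\in\{\frac14,\frac34\}$ given the batch has masses $\frac14$ and $\frac34$ in some order, so its variance is $\frac3{64}$.
The error averaged over $\theta$ is therefore at least $\frac3{128}dp\ge\frac3{256}\min\{1,d/N\}$.
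\qed
\end{proof}

Letting $L\to\infty$ in (a) shows that the coefficient $1/m$ of $V$ is exact.
Now take $L=2m$, and combine (a) and (b) with Theorem~\ref{thm:main}.
For models with values in $[0,1]$, the optimal worst-case value of $\cR(\hat y)-\cR_\infty$ over safe rules with $m$ evaluations is
\begin{equation}
\Theta\Big(\frac1m+\min\Big\{1,\frac{d\log(2D)}N\Big\}\Big),
\end{equation}
for the worst augmentations and features with parameters $(d,D)$.
By (c), when $D$ is bounded, as for pose histograms, giving up safety would not improve the order of the second term.

\subsection{Error bounds outside the tilted class}
The features may describe the distribution only approximately.
We measure the discrepancy by $\delta=\inf_\theta\delta_\theta$.

\begin{theorem}\label{thm:mis}
Let $P$ be any label-preserving distribution with $\delta<\infty$.
Suppose that $f$ and $Y$ take values in a closed convex set of diameter $B$.
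Put $\varepsilon=4d\log(13D)/N+7\delta$.
Then for all $m,N\ge1$,
\begin{equation}\label{eq:mis}
\cR(\tilde y_m)\le\cR_\infty+\frac Vm+7B\sqrt{V\varepsilon}+4B^2\varepsilon .
\end{equation}
In particular, $\cR(\tilde y_m)\le\cR(f)-\frac14V+53B^2\varepsilon$ for $m\ge2$.
\end{theorem}
\begin{proof}
By scaling we may take $B=1$.
Write $\pi=\pi_{Z_1}$.
The triangle inequality for $h$ gives $h^2(\kappa,\pi)\le2\KL(\kappa\|q_{\theta,Z_1})+2\KL(\pi\|q_{\theta,Z_1})$.
By \eqref{eq:kappa}, and taking the infimum over $\theta$, we get $\E h^2(\kappa,\pi)\le\varepsilon$.

Let $u=f-\bar f(Z_1)$.
Then $\|u\|\le1$, $\pi u=0$ and $\E[\pi\|u\|^2]=V$.
For $s,t\ge0$ we have $|s-t|\le2\sqrt t\,|\sqrt s-\sqrt t|+(\sqrt s-\sqrt t)^2$.
Apply this to the densities of $\kappa$ and $\pi$, and use the Cauchy--Schwarz inequality:
\[
\eta\coloneqq\E\int\|u\|\,d|\kappa-\pi|\le2\sqrt{V\varepsilon}+\varepsilon .
\]
By the definition of $\eta$, we have $\E\|\kappa u\|\le\eta$ and $\E[\kappa\|u\|^2]\le V+\eta$.

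Put $\xi=\bar f(Z_1)+u(X_1)/m-Y$.
By convexity $\|\xi\|\le1$, and by label preservation $\E\|\xi\|^2=\cR_\infty+V/m^2$.
Given the batch and $Y$, the views $\tilde x_2,\dots,\tilde x_m$ are independent with law $\kappa$.
Hence
\begin{align*}
\cR(\tilde y_m)&\le\E\Big\|\xi+\frac{m-1}m\,\kappa u\Big\|^2+\frac{m-1}{m^2}\,\E[\kappa\|u\|^2]\\
&\le\cR_\infty+\frac V{m^2}+3\eta+\frac{m-1}{m^2}(V+\eta)\ \le\ \cR_\infty+\frac Vm+\frac{13}4\eta .
\end{align*}
This gives \eqref{eq:mis}.
The last claim follows from $7\sqrt{V\varepsilon}\le V/4+49\varepsilon$ and $\cR(f)=\cR_\infty+V$.
\qed
\end{proof}

\subsection{Universal consistency}
Proposition~\ref{prop:nofree} rules out exact safety for all distributions at a finite batch size.
The obstruction disappears in the limit if the features are refined slowly.

\begin{corollary}\label{cor:cons}
Let $\mathcal C_1,\mathcal C_2,\dots$ be nested finite measurable partitions that generate the $\sigma$-field of $\cX$, with $|\mathcal C_N|=o(N)$.
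For batch size $N$, let $\phi$ be the one-hot encoding of $\mathcal C_N$.
Let $P$ be label-preserving, with bounded labels and $K_0=\E\,\KL(\pi_Z\|q_Z)<\infty$.
Then for every model $f$ and every $m$,
\begin{equation}
\limsup_{N\to\infty}\cR(\tilde y_m)\le\cR_\infty+\frac{\cR(f)-\cR_\infty}m .
\end{equation}
For a finite group $G$ we have $K_0\le\log|G|$, so the input distribution is then arbitrary.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:mis} it suffices to show that $\delta\to0$.
For a bounded measurable $\psi:\cX\to\mathbb{R}$, the mean relative entropy of $\pi_Z$ with respect to the tilt of $q_Z$ by $e^\psi$ is
\[
\mathcal J(\psi)=K_0-\E\psi(X)+\E\log(q_Ze^\psi).
\]
So $\delta$ is the infimum of $\mathcal J$ over the functions that are constant on the cells of $\mathcal C_N$.

Let $\bar P=\E q_Z$, and let $P_X$ be the law of $X$.
Both give $\zeta$ the same law.
Hence $\KL(P_X\|\bar P)=K_0$ by the chain rule, and $w=dP_X/d\bar P$ satisfies $q_Zw=1$ almost surely.
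Let $\psi_c$ be $\log w$ clipped to $[-c,c]$.
As $c\to\infty$, we have $\E\psi_c(X)\to K_0$ by dominated convergence.
Also $q_Ze^{\psi_c}\le1+e^{-c}$.
Thus $\mathcal J(\psi_c)\to0$.

For fixed $c$, the martingale $\E_{\bar P}[\psi_c\mid\mathcal C_N]$ converges boundedly to $\psi_c$, almost surely under $\bar P$ and hence under $P_X$.
The corresponding values of $\mathcal J$ converge to $\mathcal J(\psi_c)$.
So $\limsup_N\delta\le\mathcal J(\psi_c)$ for every $c$.
\qed
\end{proof}

\section{Related works}
The results of Kimura~\cite{kimura} carry the analysis of ensembles~\cite{perrone,krogh} over to TTA.
His bound \eqref{eq:kimura} needs no assumption on the transformations, but it makes no comparison with the original model.
The closest other results are the following.
\begin{itemize}
\item Chen, Dobriban and Lee~\cite{chen}, Lyle et al.~\cite{lyle}, and Elesedy and Zaidi~\cite{elesedy} prove that group averaging helps under an invariant distribution.
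The link between augmentation and the Rao--Blackwell theorem is made in \cite{chen}.
\item Tahmasebi and Weber~\cite{tw1,tw2} show that one random list of $m$ elements of a finite group $G$ reduces the non-invariant part of every model by a factor $O(\log|G|/m)$ in mean square.
The mean is taken over a uniform starting point in the orbit, which is our case $\theta=0$.
Their list works for all models at once, whereas our bounds hold for each model in expectation over the views.
\item Lawrence et al.~\cite{lawrence} measure large departures from invariance in benchmark datasets.
They prove, for linear regression, that test-time symmetrization can then greatly increase the error.
Theorems~\ref{thm:safe} and~\ref{thm:main} give a way to keep the gain under non-invariance.
\item Several methods learn the augmentations or their weights from labeled data~\cite{shanmugam,lyzhov,bondell}.
Such methods fall outside Definition~\ref{def:safe}, so Theorem~\ref{thm:opt} makes no claim about them.
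\end{itemize}

Resampling conditionally on a sufficient statistic is an established device in hypothesis testing~\cite{diaconis,huang,barber}, and balanced TTA borrows it.
Its use for prediction requires a bound on how much randomness survives the conditioning.
Lemma~\ref{lem:info} supplies one in the tradition of conditional limit theorems~\cite{cover,csiszar,freedman}, which classically treat identically distributed summands in a fixed dimension.

\section{Conclusion and Discussion}
Neither uncorrelated errors nor an invariant distribution is needed for TTA to improve on the original model at the rate $1/m$.
On the tilted class, it suffices to preserve a feature total over a batch of unlabeled inputs.
This never increases a convex loss in expectation, and it costs at most order $d\log(2D)/N$ compared with knowing the distribution.
No safe rule has a smaller cost.

\subsection{Future works}
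The results leave several questions open.
\begin{itemize}
\item Given the law of $\phi$ on each orbit of the batch, the weights of $\kappa$ can be computed by convolving tables with at most $(2ND+1)^d$ entries.
This is polynomial only for fixed $d$.
We do not know an efficient procedure with the same guarantees for general features.
\item We treat convex losses and exactly label-preserving transformations.
The $0$--$1$ loss, and transformations that sometimes change the label, need further ideas.
\item Definition~\ref{def:safe} fixes no bound on the labels in advance, and Theorem~\ref{thm:opt} uses this.
A nonlinear rule that knows such a bound might remove the factor $\log(2D)$.
By Theorem~\ref{thm:lower}(c), it cannot go below order $\min\{1,d/N\}$.
\end{itemize}

\end{document}
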